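# Truthful, Budget-Balanced Deterministic Multi-Agent Reinforcement Learning at Exponentially Small Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

[Grosnit, Cai and Wynter, 2021] gave decentralized actor-critic algorithms for deterministic policies and suggested using the shared critic to compensate the agents. Without a central agent, compensation must be self-financed, and a truthful self-financed scheme is generically unable to attain the optimal reward. We determine how much must be lost. For rewards that are linear in private parameters, the least loss with $N$ agents is exponentially small in $N$ if and only if the optimal average reward is a real-analytic function of the parameters. If that function is strongly convex with Hölder exponent $\beta$, the optimal decay exponent is $\max\{\beta,2\beta-2\}$. In the analytic, strongly convex case, we construct a scheme with exponentially small loss that is exactly truthful, exactly budget balanced and voluntary, and that uses a deterministic stationary policy. We also give a learning algorithm that attains the exponential rate in equilibrium when transitions and rewards are unknown.

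## 1 Introduction

Decentralized algorithms for multi-agent reinforcement learning (MARL) let agents with private rewards agree on a common critic, provided that they report honestly [1, 2]. The conclusion of [2] proposes using this critic for compensation that encourages participation. The obstacle is that no central agent exists to provide the money. Groves payments [3] make honesty optimal, and they can be learned in unknown environments when a seller acts as counterparty [4, 5]. Generically, however, they cannot sum to zero [6, 7]. The exceptions are special families such as quadratic utilities [8, 9].

Some reward must therefore be lost. The usual remedies are to return part of the surplus and discard the rest [10, 11], or to ignore one agent and let it settle the account [6, 12]. With finitely many alternatives, a deterministic, neutral, truthful and balanced scheme must ignore an agent, and it loses order $1/N$ per agent [13]. For general smooth problems, the best guarantee we know of is the $O(N^{-2})$ obtained by ignoring an agent. Exponentially small imbalance is known for allocating identical objects [14, 15] and for a cost-sharing game in Nash equilibrium [16].

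We make three contributions.

1. We construct exactly balanced, truthful and voluntary schemes whose loss is exponentially small for regular analytic problems with continuous actions. If a surplus may be discarded, the loss is exponentially small at almost every mean reward parameter of any analytic MDP, with no concavity assumption.
2. We prove a converse for all truthful self-financed schemes, including randomized ones: fast decay of the loss forces smoothness of the optimal value. This yields the characterization in Theorem 4.
3. We give a learning algorithm that attains the exponential rate, and we show that the converse applies to every equilibrium learning protocol.

## 2 Background

There are $N$ agents and a finite state space $\mathcal S$. As in [2], states and actions are public and rewards are private. The joint action affects the system through an effective action $a$ in a compact set $\mathcal A\subset\mathbb R^{n_a}$. This may be the joint action itself, or an aggregate such as the sum used in the experiment of [2]. Transitions follow $P(s'|s,a)$, and agent $i$ has reward
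$$R^i(s,a)=R^0(s,a)+\lambda^i\cdot w(s,a).$$
The common term $R^0$, which may be zero, and the features $w$ are known. The private parameter $\lambda^i$ lies in a compact convex set $\Lambda\subset\mathbb R^K$ with nonempty interior. We write $\boldsymbol\lambda$ for the profile, $\lambda^{-i}$ for the profile without agent $i$, and $\bar\lambda$ for the mean. When $N$ varies, $(\mathcal S,\mathcal A,P,R^0,w)$ stays fixed. Constants $C,c>0$ do not depend on $N$.

A deterministic stationary policy $\mu\in\mathcal A^{\mathcal S}$ has stationary distribution $d^\mu$ and *outcome*
$$x(\mu)=(x_0,x_1)=\sum_s d^\mu(s)\big(R^0(s,\mu(s)),\,w(s,\mu(s))\big)\in\mathbb R\times\mathbb R^K.$$
Let $X$ be the convex hull of these outcomes. Under Assumption 1 in the Appendix, which is in force throughout, $X$ is compact and contains the long-run outcome of every policy, including randomized and history-dependent ones. The average reward and the optimal value are
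$$J(x;\lambda)=x_0+\lambda\cdot x_1,\qquad F(\lambda)=\max_{x\in X}J(x;\lambda).$$
The function $F$ is convex and Lipschitz on $\mathbb R^K$. Fully cooperative agents earn $F(\bar\lambda)$ each on average.

A *scheme* assigns to each reported profile an outcome $x\in X$ and per-step transfers $t^1,\dots,t^N$. Agent $i$ receives $u^i=J(x;\lambda^i)+t^i$. The scheme is

- *truthful* if reporting $\lambda^i$ maximizes this payoff, whatever the others report;
- *self-financing* if $\sum_i t^i\le0$ always, and *balanced* if $\sum_i t^i=0$ always;
- *voluntary* if no agent prefers to free-ride, that is, to be assigned the mean report of the others and neither pay nor receive anything.

The *loss* at a profile is $F(\bar\lambda)-\frac1N\sum_i u^i$. It counts both suboptimal control and discarded money. The loss of a scheme is its supremum over $\Lambda^N$. Our object of study is
$$\mathcal L_N(\Lambda)=\text{the infimum of the loss over all truthful self-financing schemes.}$$

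For $\beta=k+\vartheta$, with $k\ge0$ an integer and $\vartheta\in(0,1]$, a function is *$\beta$-smooth* if its derivatives of order $k$ exist and are locally $\vartheta$-Hölder. Thus $F$ is always $1$-smooth.

## 3 Compensation Schemes for Deterministic Policies

We first describe a family of truthful schemes. We then give two constructions within it, followed by a converse that applies to all schemes.

**Potential Schemes.** A polynomial of degree less than $N$ in $\bar\lambda$ splits into terms that each omit one agent. This fact underlies the classical balanced examples [8, 9]. We need an explicit form of it.

**Lemma 1.** *For each polynomial $\Psi$ on $\mathbb R^K$ of degree less than $N$, there is a unique symmetric function $H_\Psi$ on $(\mathbb R^K)^{N-1}$ with $\frac1N\sum_iH_\Psi(\lambda^{-i})=\Psi(\bar\lambda)$. For any $m\in\mathbb R^K$,*
$$H_\Psi(\lambda^{-i})=N\int_0^1\Big[\prod_{j\ne i}(T_j-\tau I)\Psi\Big](m)\,d\tau,\tag{1}$$
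*where $T_j$ shifts the argument by $(\lambda^j-m)/N$.*

*Proof.* Fix $m$. The integrands sum over $i$ to $-\frac{d}{d\tau}\prod_j(T_j-\tau I)\Psi(m)$. The average of (1) is therefore $\prod_jT_j\Psi(m)-\prod_j(T_j-I)\Psi(m)$. The first term is $\Psi(\bar\lambda)$, and the second is an $N$-fold difference, which vanishes.

For uniqueness, let $h$ be symmetric with $\sum_ih(\lambda^{-i})=0$. Consider a profile in which $k<N$ entries differ from $m$. The sum consists of $N-k$ equal terms with $k$ such entries, and other terms with $k-1$. Induction on $k$ gives $h=0$. In particular, (1) does not depend on $m$. ∎

A *potential scheme* consists of such a polynomial $\Psi$, a function $G:\Lambda\to\mathbb R$ and a rule $x:\Lambda\to X$ satisfying
$$G(y')\ge G(y)+x_1(y)\cdot(y'-y)\qquad(y,y'\in\Lambda).\tag{2}$$
It selects $x(\bar\lambda)$ and pays
$$t^i=NG(\bar\lambda)-(N-1)H_\Psi(\lambda^{-i})-J(x(\bar\lambda);\lambda^i).\tag{3}$$
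If a misreport by agent $i$ moves the mean to $y$, its payoff is
$$N\big[G(y)+x_1(y)\cdot(\bar\lambda-y)\big]-(N-1)H_\Psi(\lambda^{-i}).$$
By (2), every potential scheme is truthful. With $W=NG-(N-1)\Psi$, Lemma 1 gives
$$\frac1N\sum_iu^i=W(\bar\lambda),\qquad \frac1N\sum_it^i=W(\bar\lambda)-J(x(\bar\lambda);\bar\lambda).\tag{4}$$

**Regular Setting.**

**Theorem 1 (Balanced Compensation).** *Suppose that $F$ is strongly convex and $\beta$-smooth, with $\beta>2$, on a convex neighborhood of $\Lambda$. For all large $N$ there is a truthful, balanced and voluntary potential scheme that selects one deterministic stationary policy at each profile. Its transfers are $O(1/N)$ and its loss is $O(N^{2-2\beta})$. If $F$ is also real-analytic there, the loss is at most $Ce^{-cN}$.*

The proof takes $\Psi$ to be a polynomial approximation of $F$. By (4), exact balance then follows from the Hamilton–Jacobi equation
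$$NG(y)-y\cdot\nabla G(y)+F^*(\nabla G(y))=(N-1)\Psi(y),$$
where $F^*$ is the convex conjugate. Truthfulness requires a convex solution, which we obtain as the value of a convex control problem with discount rate $N$. The selected policy is the cooperative optimum for a slightly shifted parameter $\bar\lambda+v(\bar\lambda)$. The loss is quadratic in this shift.

*Remark.* The hypotheses can be checked on the MDP. Suppose that $P,R^0,w$ are $C^k$ in $a$ with $k\ge3$, or analytic. Suppose also that, for $\lambda$ near $\Lambda$, the map $\mu\mapsto J(x(\mu);\lambda)$ has a unique maximizer $\mu_\lambda$, which is interior and has negative definite Hessian. Cramer's rule shows that $x(\mu)$ is as smooth as the data. The implicit function theorem and the identity $\nabla F(\lambda)=x_1(\mu_\lambda)$ then show that $F$ is $C^k$, or analytic, with
$$\nabla^2F=\Gamma^\top(-\nabla_\mu^2J)^{-1}\Gamma.$$
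The columns of $\Gamma$ are the deterministic policy gradients [2, Theorem 1] of the $K$ feature rewards. Strong convexity holds when these gradients are linearly independent.

**General Setting.** Without concavity, distinct policies can tie and $F$ can have kinks. We show that kinks need not spoil the rate elsewhere.

**Theorem 2 (Compensation Without Concavity).** *For every MDP there is a continuous function $\rho:\Lambda\to[0,1]$, positive exactly where $F$ is analytic, with the following property. For every $N>K+1$, some truthful self-financing potential scheme always selects an optimal deterministic stationary policy and has loss at most*
$$CN\exp\big(-cN\rho(\bar\lambda)^2\big)$$
*at each profile. If $\mathcal A$ is a box and $P,R^0,w$ are analytic near $\mathcal A$, then $\rho>0$ outside a closed set of measure zero.*

**Converse Theorem.**

**Theorem 3 (Small Loss Forces Smoothness).** *The following hold for every MDP.*

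1. *If $\mathcal L_N(\Lambda)=O(N^{-\gamma})$ with $\gamma>1$, then $F$ is $\beta$-smooth in the interior of $\Lambda$ for every $\beta<\min\{\gamma,1+\gamma/2\}$.*
2. *If $\mathcal L_N(\Lambda)=O(e^{-cN})$, then $F$ is analytic in the interior of $\Lambda$.*
3. *If $\mathcal L_N(\Lambda)^{1/N}\to0$, then the restriction of $F$ to each interior segment extends to an entire function.*

The constructions and the converse combine as follows. For an open convex set $\Omega$, say that a rate *holds on $\Omega$* if $\mathcal L_N(\Lambda)$ has that rate for every compact convex $\Lambda\subset\Omega$ with nonempty interior. The constants may depend on $\Lambda$.

**Theorem 4 (Characterization of the Loss).** *The following hold for every MDP and every open convex $\Omega$.*

1. *Exponential decay holds on $\Omega$ if and only if $F$ is analytic on $\Omega$.*
2. *Decay faster than every power holds on $\Omega$ if and only if $F\in C^\infty(\Omega)$.*
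3. *Let $\beta_*$ be the supremum of the $\beta$ for which $F$ is $\beta$-smooth on $\Omega$. Let $\gamma_*$ be the supremum of the $\gamma$ for which $O(N^{-\gamma})$ holds on $\Omega$. Then*
$$\gamma_*\le\max\{\beta_*,\,2\beta_*-2\},$$
*with equality if $\beta_*\le2$ or if $F$ is locally strongly convex on $\Omega$.*

*Proof.* Theorem 3 gives necessity in parts 1 and 2 and the inequality in part 3. Theorem 2 gives sufficiency in part 1.

For part 2, let $E$ be the best uniform error in approximating $F$ on $\Lambda$ by a polynomial of degree less than $N$. Add $E$ to the best approximant to obtain $\Psi\ge F$. Take $G=F$ and select an optimal policy. By (4), this scheme is self-financing and loses at most $2(N-1)E$. Jackson's theorem, stated in (8) below, completes the argument.

For part 3 with $\beta_*>2$, apply Theorem 1. For $\beta_*\le2$, use the classical scheme that ignores agent $N$ [6, 12]. It selects an outcome $x$ that is optimal for the mean $m$ of the other reports. Agent $N$ pays each agent $i<N$ the amount $\sum_{j\ne i,N}J(x;\lambda^j)$. This scheme is truthful and balanced. Its loss is $F(\bar\lambda)-F(m)-x_1\cdot(\bar\lambda-m)$, which is $O(N^{-\beta})$ when $F$ is $\beta$-smooth and $1\le\beta\le2$. ∎

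For example, take one state, $\mathcal A=[-1,1]$, $\Lambda=[1,2]$ and reward $\lambda a-e^a$. Then $F(\lambda)=\lambda\log\lambda-\lambda$. Theorem 1 gives loss $O(e^{-cN})$, and Theorem 3 rules out superexponential decay.

## 4 Algorithm

We now suppose that nobody knows $P$, and that agent $i$ must learn $\lambda^i$ from its own noisy rewards. The agents announce their critics once per epoch. Every other computation uses public data, so each agent can perform it separately.

Let $\mathcal A_k$ be a $1/k$-net of $\mathcal A$ of size $O(k^{n_a})$. It contains a fixed finite set of actions on which the features span $\mathbb R^K$. Fix $\lambda_0\in\Lambda$ and put
$$\Lambda_k=\Lambda\cap(\lambda_0+k^{-1}\mathbb Z^K).$$
Means of $N$ points of $\Lambda_k$ lie in $\Lambda_{Nk}$. Let $R_{\max}$ bound $|R^i|$ over all states, actions and parameters in $\Lambda$, and fix $B\ge R_{\max}+1$.

**Algorithm 1: Compensated deterministic actor-critic.** For epochs $k=1,2,\dots$:

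1. **Exploration step.** For each $a\in\mathcal A_k$, play $a$ until $k$ transitions from every state have been observed. Keep the first $k$ transitions and rewards from each state. No transfers are paid.
2. **Critic step.** Each agent fits its parameter by least squares on its retained rewards and announces a nearest point $\hat\lambda^i\in\Lambda_k$.
3. **Model step.** Set $\hat P(s'|s,a)=(\text{count}+1)/(k+|\mathcal S|)$. Let $\hat X_k$ and $\hat F_k$ be the outcome set and optimal value of this model on $\mathcal A_k$.
4. **Design step.** Minimize $\max_{y\in\Lambda_{Nk}}[\hat F_k(y)-W(y)]$. The variables are a polynomial $\Psi$ of degree less than $N$ with $\sup_\Lambda|\Psi|\le B$, numbers $G(y)$, and outcomes $x(y)$ within distance $k^{-1/4}$ of $\hat X_k$. The constraints, imposed on $\Lambda_{Nk}$, are (2) and $W(y)=J(x(y);y)$. Ties are broken by a fixed public rule.
5. **Actor step.** Let $y$ be the mean announcement. Write the point of $\hat X_k$ nearest to $x(y)$ as a mixture of the outcomes of at most $K+2$ deterministic policies. Run these policies in consecutive blocks, in those proportions, for $k^{n_a+2}$ steps in total. At each step, pay (3) evaluated at the announcements.

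If an agent takes an unprescribed action or fails to announce a point of $\Lambda_k$, the procedure stops. The first such agent then pays the others a fixed fine at every later step.

The design step is a convex program, and it does not use the announcements. The *self-financing variant* replaces its equality constraint by $W(y)\le J(x(y);y)$.

## 5 Convergence

A *protocol* prescribes each agent's messages and actions as functions of what it has observed, and prescribes bounded transfers as functions of the public history. Let $U_T^i$ be agent $i$'s expected average reward plus transfer over the first $T$ steps.

A protocol is an *equilibrium* if, at every profile, no unilateral deviation has a gain in $U_T^i$ with positive limit superior. Deviations may use the true $P$ and $\boldsymbol\lambda$. The loss of the protocol is
$$\sup_{\boldsymbol\lambda}\ \limsup_{T\to\infty}\Big[F(\bar\lambda)-\frac1N\sum_iU_T^i\Big].$$

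**Theorem 5.** *Under Assumptions 1 and 2, and with a sufficiently large fine, Algorithm 1 is an equilibrium whose transfers sum to zero at every step. Its loss is at most that of any balanced potential scheme for the true MDP with $\sup_\Lambda|\Psi|\le B$. The corresponding statement holds for the self-financing variant and self-financing potential schemes.*

For large $N$, the algorithm therefore attains the losses of Theorem 1 without knowing the smoothness of $F$. Its variant has exponentially small loss whenever $F$ is analytic near $\Lambda$. Repeated interaction cannot evade the converse.

**Theorem 6.** *Under Assumptions 1 and 2, every equilibrium protocol whose transfers have nonpositive sum has loss at least $\mathcal L_N(\Lambda)$, even if it is designed with knowledge of $P$.*

## 6 Conclusion

The cost of truthful compensation without a central agent is governed by the smoothness of the optimal average reward. For regular analytic problems with continuous actions, truthfulness, budget balance and voluntary participation can all hold exactly, at exponentially small cost.

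The closest precedent for a link between smoothness and budget balance is Moulin [16]. For a known convex cost shared among users in Nash equilibrium, he obtains exact balance for polynomial costs, polynomially small imbalance for power costs and exponentially small imbalance for analytic costs. Our results concern dominant strategies and a common decision. They remove the imbalance entirely, and they include a converse over all self-financing schemes.

Several questions remain. Our constants depend on the number of features. Algorithm 1 discretizes the action space, and its guarantee is asymptotic in time. When $2<\beta_*<\infty$ and $F$ is not strongly convex, we have not determined the exact exponent.

## 7 Appendix

### Assumptions

**Assumption 1 (Model).** The functions $P,R^0,w$ are Lipschitz in $a$. The transition matrix $P^\mu$ is irreducible for every $\mu\in\mathcal A^{\mathcal S}$.

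**Assumption 2 (Learning).** Observed rewards equal $R^i(s_t,a_t)$ plus exogenous i.i.d. centered noise of finite variance, whose law does not depend on $\boldsymbol\lambda$. The components of $w$ are linearly independent. Announcements are public and transfers are enforceable.

We record three standard consequences of Assumption 1. By compactness, the matrices $Z_\mu=(I-P^\mu+\mathbf 1d^\mu)^{-1}$ are uniformly bounded.

- **(F1)** If a stochastic matrix $P'$ has stationary distribution $d'$, then $d'-d^\mu=d'(P'-P^\mu)Z_\mu$. In particular, $x(\mu)$ is Lipschitz in $\mu$.
- **(F2)** By the Poisson equation, the expected sum of $(R^0,w)$ over $L$ steps of $\mu$ is $Lx(\mu)+O(1)$, uniformly in $\mu$ and the initial state.
- **(F3)** Under any policy, every limit point of the expected time averages of $(R^0,w)$ lies in $X$.

To verify (F3), let $R$ be any linear combination of the components of $(R^0,w)$. Let $\mu$ maximize its average over $\mathcal A^{\mathcal S}$, with gain $g$ and bias $V$. Then
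$$R(s,a)+\sum_{s'}P(s'|s,a)V(s')\le g+V(s)$$
for all $(s,a)$, since otherwise changing $\mu(s)$ to $a$ would increase the gain. Telescoping bounds the long-run average of every policy by $g$. Separation gives (F3).

We write $\Lambda^{(r)}$ for the closed $r$-neighborhood of $\Lambda$. We also use the following bound. If a univariate polynomial $q$ has degree at most $n$ and $|q|\le M$ on $[-r,r]$, then
$$|q^{(l)}(0)|\le M(en/r)^l.\tag{5}$$
Indeed, Bernstein's growth estimate [17] gives $|q(z)|\le Me^{n|z|/r}$ on $\mathbb C$. Cauchy's inequality on $|z|=lr/n$ then gives (5).

### Two lemmas on polynomials

Locally geometric approximation of piecewise analytic functions goes back to Saff and Totik [18]. We need a multivariate, one-sided version.

**Lemma 2.** *On any cube $\mathcal Q$ there are a continuous function $\rho:\mathcal Q\to[0,1]$, positive exactly where $F$ is analytic, and polynomials $\Psi_n$ of degree at most $(K+1)n$, such that*
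$$0\le\Psi_n(\lambda)-F(\lambda)\le Ce^{-n\rho(\lambda)^2/8}\qquad(\lambda\in\mathcal Q,\ n\ge1).$$

*Proof.* Rescale so that $\mathcal Q=[0,1]^K$, and let $M=1+\max_{\mathcal Q}|F|$. Let $\rho(y)$ be the largest radius, at most $1$, such that $F$ extends from the real ball about $y$ to a holomorphic function bounded by $M$ on the open complex ball. Set $\rho(y)=0$ if there is no such radius. Then $\rho$ is $1$-Lipschitz and is positive exactly at points of analyticity.

Fix $y$ and put $k=\lfloor n\rho(y)^2/4\rfloor$. If $k\ge1$, let $p_y$ be the Taylor polynomial at $y$ of degree $2k-1$, and put $t=|\lambda-y|/\rho(y)$. Cauchy's inequality bounds the homogeneous Taylor term of degree $j$ by $Mt^j$. For $\lambda\in\mathcal Q$, the error $|F-p_y|$ is thus at most $2Mt^{2k}$ when $t\le1/2$, and at most $M+M\sum_{j<2k}t^j$ otherwise. In both cases it is at most $3M(2t)^{2k}$.

Define the polynomial $q_y=p_y+3M(2t)^{2k}$, of degree at most $n/2$. If $k=0$, set $q_y=3M$. Since $4t^2\le e^{4t^2-1}$, in either case
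$$0\le q_y(\lambda)-F(\lambda)\le6Me^{-k+n|\lambda-y|^2}\le6eM\,e^{-n\rho(\lambda)^2/8}\,e^{\frac54n|\lambda-y|^2}.\tag{6}$$
The last step uses $\rho(y)^2\ge\rho(\lambda)^2/2-|\lambda-y|^2$.

Let $Y$ have independent coordinates with $nY_l\sim\mathrm{Bin}(n,\lambda_l)$, and set $\Psi_n(\lambda)=\mathbb E\,q_Y(\lambda)$. This is a polynomial of degree at most $Kn+n/2$. Hoeffding's inequality gives $\Pr(n|Y_l-\lambda_l|^2>u)\le2e^{-2u}$, so $\mathbb E\,e^{\frac54n|Y-\lambda|^2}\le5^K$. Taking expectations in (6) proves the lemma. ∎

**Lemma 3.** *Let $N\ge3$, $D=\operatorname{diam}\Lambda$ and $b=\min\{1/2,\ \alpha r/(200eMD)\}$. Suppose that $\Psi$ has degree $n\le bN$ and $\frac\alpha2I\preceq\nabla^2\Psi\preceq MI$ on $\Lambda^{(r)}$. If $m$ is the mean of $\lambda^{-i}\in\Lambda^{N-1}$, then*
$$0\le\Psi(m)-H_\Psi(\lambda^{-i})\le C/N^2.$$

*Proof.* For $j\ne i$, put $\delta_j=\lambda^j-m$ and $z_j=\delta_j\cdot\nabla/N$. Let $\sigma^2$ be the average of $|\delta_j|^2$. Use (1) with center $m$. On polynomials, $T_j=e^{z_j}$ and $\prod_{j\ne i}T_j=I$. Hence
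$$\prod_{j\ne i}(T_j-\tau I)=\prod_{j\ne i}\big[(1-\tau)I+\tau(I-e^{-z_j})\big].$$
Since $N\int_0^1\tau^l(1-\tau)^{N-1-l}d\tau=\binom{N-1}{l}^{-1}$, we obtain
$$H_\Psi(\lambda^{-i})=\sum_{l=0}^{N-1}\ \operatorname*{avg}_{|A|=l,\ i\notin A}\ \prod_{j\in A}(I-e^{-z_j})\,\Psi(m).\tag{7}$$

Group (7) by order of differentiation. Order zero gives $\Psi(m)$. Order one vanishes because $\sum_jz_j=0$. Order two gives
$$\Big(-\tfrac12\operatorname*{avg}_jz_j^2+\operatorname*{avg}_{j\ne j'}z_jz_{j'}\Big)\Psi(m)=-\frac{\operatorname{avg}_j\delta_j^\top\nabla^2\Psi(m)\delta_j}{2N(N-2)},$$
which lies between $-C/N^2$ and $-\alpha\sigma^2/(4N^2)$.

A term of order $k\ge3$ is an average of $z_{j_1}^{k_1}\cdots z_{j_l}^{k_l}\Psi(m)$ over distinct indices, with coefficient $\pm1/(k_1!\cdots k_l!)$. Bound all but two of the factors $|\delta_j|$ by $D$, and apply the arithmetic-geometric mean inequality to the remaining two. The average is then at most $\sigma^2D^{k-2}N^{-k}\|\nabla^k\Psi(m)\|$ in absolute value.

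The absolute coefficients of order $k$ sum to at most the coefficient of $z^k$ in $\sum_l(e^z-1)^l=(2-e^z)^{-1}$. Evaluation at $z=1/2$ bounds this coefficient by $3\cdot2^k$.

Apply (5) to second directional derivatives of $\Psi$. The Euclidean norm of a symmetric multilinear form is attained on the diagonal, so $\|\nabla^k\Psi(m)\|\le M(en/r)^{k-2}$. Put $\theta=2eDn/(rN)$, so that $\theta\le\alpha/(100M)<1/2$. All orders $k\ge3$ together contribute at most
$$\frac{12M\sigma^2}{N^2}\sum_{k\ge3}\theta^{k-2}\le\frac{0.24\,\alpha\sigma^2}{N^2}.$$
The term of order two dominates this quantity, which proves both bounds. ∎

### Proof of Theorem 1

Choose $r,\alpha>0$ so that $F$ is $\alpha$-strongly convex, and has the assumed smoothness, near $\Lambda^{(2r)}$.

**Step 1: the polynomial.** We use the simultaneous Jackson theorem [19]. For a compactly supported $\beta$-smooth function $f$ and a given compact set, there are polynomials $p_n$ of degree at most $n$ satisfying, on that set and for large $n$,
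$$\|\nabla^j(f-p_n)\|\le Cn^{j-\beta}\qquad(0\le j<\beta).\tag{8}$$
Apply this to a smooth cutoff of $F$.

In the analytic case, use Lemma 2 instead. It gives $|\Psi_{n+1}-\Psi_n|\le Ce^{-cn}$ on $\Lambda^{(2r)}$. By (5) and summation, $\Psi_n$ and its first two derivatives converge exponentially to those of $F$ on $\Lambda^{(r)}$.

Let $M=1+\max_{\Lambda^{(r)}}\|\nabla^2F\|$. For large $N$ we thus obtain a polynomial $\Psi$ that satisfies the hypotheses of Lemma 3 and
$$|\Psi-F|\le1,\qquad|\nabla\Psi-\nabla F|\le\eta<\alpha r\quad\text{on }\Lambda^{(r)}.$$
Here $\eta=O(N^{1-\beta})$, or $\eta=O(e^{-cN})$ in the analytic case. Put $\varepsilon=\eta^2/(2\alpha)$.

**Step 2: the potential.** For $y\in\Lambda^{(r)}$, define
$$G(y)=\inf_z\int_0^\infty e^{-Nt}\big[(N-1)\Psi(z_t)+F(z_t-\dot z_t)\big]dt,$$
where the infimum is over $r$-Lipschitz paths $z:[0,\infty)\to\Lambda^{(r)}$ with $z_0=y$. Convex combinations of admissible paths are admissible, and the integrand is convex in $(z,\dot z)$. Hence $G$ is convex.

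Let $G_0=((N-1)\Psi+F)/N$. The constant path gives $G\le G_0$. Since $|\nabla G_0-\nabla F|\le\eta$, strong convexity gives, along any admissible path,
$$F(z-\dot z)\ge F(z)-\nabla F(z)\cdot\dot z+\tfrac\alpha2|\dot z|^2\ge F(z)-\nabla G_0(z)\cdot\dot z-\varepsilon.$$
The discounted integrand is therefore at least $-\frac d{dt}[e^{-Nt}G_0(z_t)]-\varepsilon e^{-Nt}$. Thus $G\ge G_0-\varepsilon/N$, and
$$F-\varepsilon\le W\le F\quad\text{on }\Lambda^{(r)}.\tag{9}$$

**Step 3: exact balance.** Let $y$ be an interior point of $\Lambda^{(r)}$ at which $G$ is differentiable, and put $p=\nabla G(y)$. For small $h$, no $r$-Lipschitz path from $y$ reaches the boundary by time $h$. Splitting paths at time $h$ and expanding gives
$$G(y)=G(y)+h\big[(N-1)\Psi(y)-NG(y)\big]+\inf_z\int_0^h\big[F(y-\dot z_t)+p\cdot\dot z_t\big]dt+o(h).$$
The error is uniform over paths because $|z_t-y|\le rh$. Dividing by $h$ and letting $h\downarrow0$ yields
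$$W(y)=\min_{|v|\le r}\big[F(y+v)-p\cdot v\big].$$
Let $v$ be the minimizer. Strong convexity and (9) give $\frac\alpha2|v|^2\le F(y)-W(y)\le\varepsilon$. Hence $|v|\le\eta/\alpha<r$. The minimizer is interior, so $p=\nabla F(y+v)$.

Points of differentiability of $G$ are dense, and $G$ and $\nabla F$ are continuous on the relevant interiors. Passing to limits, we obtain for every $y\in\Lambda$ a vector $v$ with
$$|v|\le\eta/\alpha,\qquad\nabla F(y+v)\in\partial G(y),\qquad W(y)=F(y+v)-\nabla F(y+v)\cdot v.$$

Let $x(y)$ be the outcome of a deterministic stationary policy that is optimal for $y+v$. Then $x_1(y)=\nabla F(y+v)$, so (2) holds and $J(x(y);y)=W(y)$. By (4) and (9), the resulting scheme is truthful and balanced, with loss at most $\varepsilon$.

**Step 4: transfers and participation.** Let $m$ be the mean of $\lambda^{-i}$, so that $\lambda^i-\bar\lambda=(N-1)(\bar\lambda-m)$. Substituting $W=J$ in (3) gives
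$$t^i=(N-1)\big[\Psi(\bar\lambda)-\Psi(m)-x_1(\bar\lambda)\cdot(\bar\lambda-m)\big]+(N-1)\big[\Psi(m)-H_\Psi(\lambda^{-i})\big].$$
We have $|\bar\lambda-m|\le D/N$ and $|x_1(\bar\lambda)-\nabla\Psi(\bar\lambda)|\le\eta+M\eta/\alpha$. Lemma 3 therefore gives $|t^i|\le C(1/N+\eta)=O(1/N)$.

If agent $i$ reports $m$, the first bracket vanishes and the second is nonnegative. This report yields the free-riding outcome together with a nonnegative transfer. Truthful reporting is at least as good, so the scheme is voluntary. ∎

### Proof of Theorem 2

Apply Lemma 2 on a cube containing $\Lambda$, with $n=\lfloor(N-1)/(K+1)\rfloor$. Take $\Psi=\Psi_n$ and $G=F$, and select an optimal deterministic stationary policy. Then (2) holds and
$$W=F-(N-1)(\Psi-F)\le F.$$
By (4), the scheme is self-financing and has the stated loss.

For analytic data on a box, $x(\mu)$ is a quotient of polynomials in restricted analytic functions. Hence $F$ is definable in the real field with restricted analytic functions. By analytic cell decomposition [20], $F$ is analytic outside a closed set of dimension less than $K$. ∎

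### Proof of Theorem 3

Fix a closed ball $\mathcal B$ in the interior of $\Lambda$, and define
$$e_N=\inf_{h_1,\dots,h_N}\ \sup_{\boldsymbol\lambda\in\mathcal B^N}\Big|F(\bar\lambda)-\sum_ih_i(\lambda^{-i})\Big|.$$
The $h_i$ may be taken bounded and measurable, by rounding their arguments to a fine finite grid and using the continuity of $F$. Let $f$ be a compactly supported continuous function equal to $F$ on $\mathcal B$. We show that small loss makes $e_N$ small, and that small $e_N$ makes $f$ smooth.

**Lemma 4.** *Suppose that $F$ is $\beta$-smooth in the interior of $\Lambda$, with $1\le\beta\le2$. For large $N$, any $\varepsilon>\mathcal L_N(\Lambda)$ and any $h\in(0,1]$,*
$$e_N\le C\big(hN^{-\beta}+\varepsilon/h\big).$$

*Proof.* Take a truthful self-financing scheme with loss at most $\varepsilon$. At every profile,
$$F(\bar\lambda)-\varepsilon\le\frac1N\sum_iu^i\le J(x;\bar\lambda)\le F(\bar\lambda).\tag{10}$$
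Fix $\lambda^{-i}\in\mathcal B^{N-1}$. Let $\lambda^i=m_0+tv$, where $m_0$ is the center of $\mathcal B$ and $m_0+v\in\mathcal B$. Write $u(t)=u^i$, $q(t)=v\cdot x_1$ and $\varphi(t)=NF(\bar\lambda)$.

Truthfulness says that $q(t)$ is a subgradient of $u$ on $[0,1]$. Since $q$ is bounded, $u(1)-u(0)=\int_0^1q$. By (10) and the inequality $J(x;\cdot)\le F$,
$$\varphi(t')\ge\varphi(t)+q(t)(t'-t)-N\varepsilon\qquad(t'\in\mathbb R).$$
Taking $t'=t\pm h$ gives
$$\frac{\varphi(t)-\varphi(t-h)-N\varepsilon}{h}\le q(t)\le\frac{\varphi(t+h)-\varphi(t)+N\varepsilon}{h}.$$
The oscillation of $\varphi'$ on $[-1,2]$ is at most $CN^{1-\beta}$. Integrating over $[0,1]$ therefore gives
$$\big|(u-\varphi)(1)-(u-\varphi)(0)\big|\le ChN^{1-\beta}+N\varepsilon/h.$$
Up to this error, $u^i$ equals $NF(\bar\lambda)$ plus a function of $\lambda^{-i}$. Sum over $i$, compare with (10), and divide by $N(N-1)$. ∎

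**Lemma 5.** *If $e_N=O(N^{-\kappa})$, then $F$ is $\beta$-smooth in the interior of $\mathcal B$ for every $\beta<\kappa$.*

*Proof.* Fix a smaller concentric ball $\mathcal B'$. Choose a smooth even probability density $\nu$ with $\hat\nu\ge0$ and $\mathcal B'+\operatorname{supp}\nu\subset\mathcal B$. The self-convolution of a narrow even bump has these properties. Let $Z_1,\dots,Z_N$ be i.i.d. with density $\nu$, and let $\nu_N$ be the density of $S=\sum_jZ_j$.

*Bounds on the density.* Since $\hat\nu\ge0$, the maximum of $\nu_N$ is $\nu_N(0)=(2\pi)^{-K}\int\hat\nu^N$. The size of its support gives $\nu_N(0)\ge cN^{-K}$. By Cauchy–Schwarz, the sequence $\nu_N(0)$ is log-convex, so $\nu_{N-1}(0)/\nu_N(0)\le\nu_1(0)/\nu_2(0)$. Differentiating the second factor in $\nu_N=\nu_{N-1}*\nu$ now shows that every derivative of $\nu_N/\nu_N(0)$ is bounded uniformly in $N$.

Fix $\delta>0$ and an integer $\ell\ge\kappa/\delta$. Let $p_N$ be the Taylor polynomial at zero of $\nu_N(0)/\nu_N$, of degree $\ell-1$. Its coefficients are uniformly bounded, and
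$$\big|p_N(y)\nu_N(y)/\nu_N(0)-1\big|\le C|y|^\ell\qquad(y\in\mathbb R^K).\tag{11}$$

*A test function.* Let $\psi$ be a Schwartz function with Fourier support in $\{1/2\le|\zeta|\le2\}$. For $N^\delta\le\xi\le CN^\delta$, put
$$\phi(y)=\xi^K\psi(\xi y)p_N(y).$$
Then $\|\phi\|_1\le C$, $\|\hat\phi\|_1\le C\xi^K$, and $\hat\phi$ vanishes on $|\zeta|<\xi/2$.

Let $\mathbb E_j$ integrate out $Z_j$. Set $\Phi=\prod_j(I-\mathbb E_j)\phi(S)$, the top component of the Hoeffding decomposition. It is orthogonal to every bounded function that omits one $Z_j$.

Put $\theta=\sup_{|\zeta|\ge\xi/2}|\hat\nu(\zeta)|$. Because $\nu$ is smooth, $\theta$ decays faster than every power of $N$. Fourier inversion gives $|\prod_{j\in A}\mathbb E_j\phi(S)|\le C\xi^K\theta^{|A|}$. Thus
$$|\Phi-\phi(S)|\le C\xi^K\big((1+\theta)^N-1\big),$$
which also decays faster than every power of $N$.

*Decay at high frequencies.* For $m\in\mathcal B'$, take $\lambda^j=m+Z_j$. Orthogonality gives $|\mathbb E f(m+S/N)\Phi|\le e_N\mathbb E|\Phi|$. Replace $\Phi$ by $\phi(S)$, use $\mathbb E|\phi(S)|\le C\nu_N(0)$, and divide by $\nu_N(0)$. By (11),
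$$\Big|\int f\Big(m+\frac y{N\xi}\Big)\psi(y)\,dy\Big|\le C\big(e_N+\xi^{-\ell}+N^{-\kappa}\big)\le CN^{-\kappa}.\tag{12}$$

Given a large integer $j$, choose $N=\lfloor2^{j/(1+\delta)}\rfloor$ and $\xi=2^j/N$. Let $f_j$ be the $j$th Littlewood–Paley block of $f$. Applying (12) to its kernel, and to the derivatives of that kernel, gives for each $l$
$$\sup_{\mathcal B'}\|\nabla^lf_j\|\le C_l\,2^{j(l-\kappa/(1+\delta))}.$$
By interpolation, the Hölder norm of $f_j$ of order $\beta$ on $\mathcal B'$ is $O(2^{j(\beta-\kappa/(1+\delta))})$. These norms are summable when $\beta<\kappa/(1+\delta)$. Since $\delta$ and $\mathcal B'$ are arbitrary, the lemma follows. ∎

**Lemma 6.** *If $e_N=O(e^{-cN})$, then $F$ is analytic near the center $m_0$ of $\mathcal B$.*

*Proof.* We use the FBI criterion [21, Chapter V]. Put $g(z)=\exp(\mathrm i\,\omega\cdot z-|\omega||z-m|^2)$. A compactly supported continuous $f$ is analytic near $m_0$ if $|\int fg|\le Ce^{-c|\omega|}$ for all $\omega\in\mathbb R^K$, uniformly for $m$ near $m_0$.

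Let $\mathcal B$ have radius $3r$, and let $|m-m_0|\le r$. For large $|\omega|$, set $v=\pi\omega/|\omega|^2$ and $\ell=\lfloor r|\omega|/\pi\rfloor$, so that $\ell|v|\le r$. Define
$$Yf(z)=\tfrac14\big(2f(z)-f(z+v)-f(z-v)\big).$$
Consider $2k$ agents with parameters in $\{z-kv,z+kv\}\subset\mathcal B$. As in [7], the alternating sum over these profiles annihilates every function that omits an agent. Consequently $|Y^kf(z)|\le e_{2k}$.

For a small fixed $\delta>0$, let
$$A=\sum_{(1-\delta)\ell\le k\le\ell}\binom\ell kY^k(I-Y)^{\ell-k}.$$
The operator $I-Y$ is an average of shifts. Hence, for $|z-m_0|\le2r$,
$$|Af(z)|\le\sum_{(1-\delta)\ell\le k\le\ell}\binom\ell ke_{2k}\le Ce^{-c\ell}.$$
The last inequality holds for small $\delta$, because the binomial coefficients sum to $\exp(O(\ell\delta\log(1/\delta)))$.

The Fourier multiplier of $A$ is
$$\Pr\big[\mathrm{Bin}(\ell,\sin^2(\zeta\cdot v/2))\ge(1-\delta)\ell\big]\in[0,1].$$
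In particular, $\|Af\|_2\le\|f\|_2$. The $L^2$ norm of $g$ on $\{|z-m_0|>2r\}$ is exponentially small in $|\omega|$. It follows that $\int(Af)g$ is exponentially small.

For a sufficiently small fixed $c'>0$, we have $\sin^2(\zeta\cdot v/2)\ge1-\delta/2$ whenever $|\zeta-\omega|\le c'|\omega|$. On this set, Hoeffding's inequality bounds the multiplier of $I-A$ by $e^{-\delta^2\ell/2}$. Outside it, the Gaussian $|\hat g(\zeta)|=C|\omega|^{-K/2}e^{-|\zeta-\omega|^2/(4|\omega|)}$ has exponentially small $L^2$ norm. Thus $\|(I-A)g\|_2\le Ce^{-c|\omega|}$.

Since $A$ is symmetric, $\int fg=\int(Af)g+\int f\,(I-A)g$. Both terms are exponentially small, so the criterion applies. ∎

We now prove the three parts of the theorem.

*Part 1.* Suppose that $F$ is $\beta$-smooth in the interior of $\Lambda$, with $1\le\beta\le\min\{2,\gamma\}$. This is true for $\beta=1$. Lemma 4 with $h=N^{(\beta-\gamma)/2}$ gives $e_N=O(N^{-(\beta+\gamma)/2})$ on every interior ball. By Lemma 5, the supremal smoothness $\beta_*$ in the interior of $\Lambda$ satisfies
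$$\beta_*\ge\tfrac12\big(\min\{\beta_*,2,\gamma\}+\gamma\big).$$
This excludes $\beta_*<\min\{2,\gamma\}$, and therefore gives $\beta_*\ge\min\{\gamma,1+\gamma/2\}$.

*Part 2.* Lemma 4 with $\beta=1$ and $h=\sqrt\varepsilon$ gives $e_N\le C\sqrt{\mathcal L_N(\Lambda)}$ for large $N$. Apply Lemma 6 at each interior point.

*Part 3.* The same estimate gives $e_N^{1/N}\to0$. On a segment in $\mathcal B$, alternating sums bound every $N$th difference of $F$ by $2^Ne_N$. Whitney's inequality, with Sendov's constant [22], bounds the best approximation error at degree $N-1$ by six times the largest such difference. The $N$th roots of these errors therefore tend to zero. By Bernstein's theorem [17], the restriction of $F$ extends to an entire function. Part 2 and analytic continuation extend the conclusion to every interior segment. ∎

### Proof of Theorem 5

In this proof $N$ is fixed, and constants may depend on it.

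The design step is always feasible: take a constant outcome $x\in\hat X_k$ and $G=\Psi=J(x;\cdot)$. Hence its optimal value is bounded, and so are $W$ and $G$. The polynomial $\Psi$ ranges over a bounded subset of a finite-dimensional space. Transfers therefore have a known bound $B'$ that does not depend on $k$. Their sum satisfies the budget constraint by (4).

Choose a fine greater than $2R_{\max}+B'$. A fined agent has lower mean payoff at every later step than it could have under obedience. It suffices to consider deviations that only change announcements within $\Lambda_k$.

By the strong Markov property, the data retained in epoch $k$ consist of $k$ independent samples from each pair in $\mathcal S\times\mathcal A_k$. Their law does not depend on the past. These data determine the designed scheme and all the honest estimates $\hat\lambda^j$. The joint law of these objects is thus the same under every deviation. Least squares and rounding give $\mathbb E|\hat\lambda^j-\lambda^j|\to0$.

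By Hoeffding's inequality, a union bound and (F1), the estimated outcomes of all grid policies have error $O(k^{-1/3})$ with probability tending to one. Let $y$ be the mean announcement. By (F2), agent $i$'s expected average payoff in actor step $k$ is
$$\mathbb E\big[J(x(y);\lambda^i)+t^i\big]+o(1)=\mathbb E\big[J(x(y);\hat\lambda^i)+t^i\big]+o(1),$$
uniformly over its strategies. By (2), the last expectation is maximized by announcing $\hat\lambda^i$. This maximum does not depend on earlier announcements. A deviation therefore gains at most $o(1)$ per step in actor step $k$.

Now take a comparison scheme with loss $\varepsilon$. With probability tending to one, the Hausdorff distance between $X$ and $\hat X_k$ is at most $k^{-1/4}$. On that event, the restriction of the comparison scheme to $\Lambda_{Nk}$ is feasible, with objective at most $\varepsilon+o(1)$. By (4), honest agents have expected mean payoff at least $F(\bar\lambda)-\varepsilon-o(1)$ in actor step $k$.

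Finally, the first $k$ exploration steps have expected total length $O(k^{n_a+2})$, because expected hitting times are uniformly bounded. The first $k$ actor steps have total length of order $k^{n_a+3}$. Exploration and an incomplete epoch therefore contribute $o(T)$ to the expected payoff over $T$ steps. Both conclusions pass to long-run averages. ∎

### Proof of Theorem 6

For each profile, consider the expected $T$-step averages of $(R^0,w)$ and of the transfers under the prescribed strategies. Take their limits along one fixed free ultrafilter on the integers. By (F3), this defines a scheme with outcomes in $X$. It is self-financing, and its loss is at most that of the protocol.

An agent with parameter $\lambda^i$ can imitate any $\lambda'\in\Lambda$. It adds $(\lambda'-\lambda^i)\cdot w(s_t,a_t)$ to each observed reward and follows its prescribed strategy on the modified observations. The public history then has exactly the law associated with $(\lambda',\lambda^{-i})$. The equilibrium inequality for this deviation passes to the ultrafilter limit and shows that the scheme is truthful. Its loss is therefore at least $\mathcal L_N(\Lambda)$. ∎
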